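\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[authoryear]{natbib}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bs}{\boldsymbol}

\title{An Exponential Lower Bound for Computing\\ the Parameters Produced by Iterative Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper determines how hard it is to compute the multiplicative parameters that iterative proportional fitting delivers under a relational model. The data are assumed to be positive rational probabilities, written in binary, which fit the model exactly. If the rows of the model matrix are linearly independent, the limit of the parameters is found by linear algebra. It is shown that, with a single linear dependence among the rows, approximating the logarithm of the limit within an error of one is EXPTIME-complete, with or without the overall effect. Thus, in the worst case, every deterministic algorithm needs time exponential in a power of the input length. This bound rests on no unproved hypothesis, and an upper bound of the same form is obtained by running the procedure. Approximating a fitted value after a number of steps given in binary is EXPTIME-complete as well, even when the rows are independent.
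\end{abstract}

\section*{Introduction}

The subject of this paper is the computation of the parameters $\bs\theta$ in the multiplicative model
\begin{equation}\label{model}
\delta(i)=\prod_{j=1}^J\theta(j)^{a_{ji}},\qquad i\in\mathcal I,
\end{equation}
where $\mathcal I$ is a finite table and the rows of $\mathbf A=(a_{ji})$ are the indicators of subsets $S_1,\dots,S_J$ of its cells. Such models are called relational \citep*{KRD}.

\cite{KR15} extended the iterative proportional fitting (IPF) procedure of \cite{DS} to all relational models, including those which are curved exponential families. They also observed that the procedure estimates $\bs\theta$ at no extra cost: the product of the factors applied to each subset converges, and the limit $\bs\theta^*$ parameterizes the fitted table (Theorem 3.4 in the arXiv version). The procedure was later carried over to data with zeros \citep{KR16} and to integer model matrices \citep{KK}. \cite{ST} viewed IPF as coordinate descent and obtained linear convergence of the parameters when their estimate is finite and unique.

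The theorem of Klimova and Rudas makes no assumption about the rank of $\mathbf A$. This matters, because dependent rows are common: they occur whenever IPF fits two or more marginals of a contingency table. The fitted table then has infinitely many parameter vectors, and the theorem does not say which of them is selected. One might hope to improve it by a formula or a tractable variational characterization for $\bs\theta^*$, or at least by a faster method with the same output. The present paper shows that, for relational models in general, no such improvement can give a polynomial-time algorithm.

The closest earlier results concern other iterative methods. Finding the equilibrium selected by the Lemke--Howson algorithm \citep*{GPS}, predicting the path of the simplex method \citep{FS}, and predicting online gradient descent \citep*{CRW} are PSPACE-hard. These results rule out efficient algorithms only if $\mathrm P\neq\mathrm{PSPACE}$. The lower bound proved here is unconditional. To obtain it, IPF has to store and recover exponentially many digits of its fitted values, although it is a convergent descent method for a smooth convex function.

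In Section \ref{prelim}, the computational problem is defined for positive rational data which fit the model exactly. It is shown that IPF itself solves the problem in exponential time, and that polynomial time is enough when the rows of $\mathbf A$ are independent.

In Section \ref{arith}, IPF is made to evaluate polynomials and to simulate a machine with two stacks. The simulation works as long as certain cells have fitted values far below their observed values. The encoding of a stack by a real number is taken from \cite{Moore} and \cite{SS}, and the use of an iterated contraction for rounding from \cite*{GCB}. The realization of rational functions through a positive Bernstein form resembles the construction of \cite{MP} for simulating coins.

The main result, Theorem \ref{main}, is proved in Section \ref{hard}. A further group of subsets drives the special cells to doubly exponentially small values, starting from the usual table of ones. One redundant subset records the outcome of the simulation, and the record is shown to survive the eventual convergence of the table. Consequently, approximating $\log\bs\theta^*$ is EXPTIME-complete already for matrices of rank $J-1$. The data are written in binary and correspond to very large samples, and all lower bounds refer to the worst case.

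\section{Preliminaries}\label{prelim}

For a subset $S$ of the table, write $q(S)$ and $\delta(S)$ for the sums over $S$ of the data $\bs q$ and of the fitted values $\bs\delta$. The number $q(S)$ will be called the target of $S$, and $\theta(S_j)$ will stand for $\theta(j)$. The model has the overall effect if the vector of ones is in the row space $R(\mathbf A)$. The procedure studied here is IPF($\gamma$) of \cite{KR15}, with $\gamma=1$.

\begin{center}\textbf{IPF Algorithm:}\end{center}
\noindent Start with $\bs\delta=\bs 1$ and $\bs\theta=\bs 1$, and visit $S_1,\dots,S_J$ cyclically. On visiting $S$:
\begin{itemize}
\item[] {\tt Step 1}: Compute the multiplier $\mu=q(S)/\delta(S)$.
\item[] {\tt Step 2}: Multiply $\theta(S)$, and $\delta(i)$ for all $i\in S$, by $\mu$. \qed
\end{itemize}

The values after $d$ visits are denoted by $\bs\delta^{(d)}$ and $\bs\theta^{(d)}$, and a pass through all the subsets is a cycle. Let $\psi(x)=e^{-x}-1+x$. The divergence of \cite{Bregman} associated with IPF is
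$$
D(\bs q\|\bs\delta)=\sum_{i}\Big\{q(i)\log\frac{q(i)}{\delta(i)}-q(i)+\delta(i)\Big\}=\sum_i q(i)\,\psi\Big(\log\frac{q(i)}{\delta(i)}\Big).
$$
Substitution gives the familiar identity \citep[cf.][]{Csiszar} for a visit to $S$ with multiplier $\mu$:
\begin{equation}\label{descent}
D(\bs q\|\bs\delta^{(d)})-D(\bs q\|\bs\delta^{(d+1)})=q(S)\,\psi(\log\mu).
\end{equation}
Since $\psi(x)\geq\min\{x^2,|x|\}/3$, one also has
\begin{equation}\label{psi}
|x|\leq2\sqrt{\psi(x)}+3\psi(x).
\end{equation}

An \emph{instance} consists of a 0-1 matrix $\mathbf A$ without zero rows or columns, and a positive rational probability vector $\bs q$ with $\log\bs q\in R(\mathbf A)$. Its length, with numerators and denominators written in binary, is denoted by $L$. The data of an instance lie in the model, so the maximum likelihood estimate (MLE) is $\bs q$ and the adjustment factor $\gamma$ is $1$. Therefore, even without the overall effect, the G-IPF algorithm of \cite{KR15} consists of a single call to the procedure above.

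EXPTIME is the class of languages decidable in deterministic time $2^{n^{O(1)}}$ on inputs of length $n$. An approximation problem will be called EXPTIME-complete if it can be solved within such a bound, and every language in EXPTIME can be decided in polynomial time from the answer to one instance of it.

The next statement gives the upper bounds. Its proof is a quantitative form of the error bound argument of \cite{LT}.

\begin{proposition}\label{upper}
For every instance, $\bs\delta^{(d)}\to\bs q$, and $\bs\theta^{(d)}$ converges to a positive $\bs\theta^*$ with $\mathbf A'\log\bs\theta^*=\log\bs q$. The vector $\log\bs\theta^*$ can be computed to $b\geq1$ binary places in time $2^{L^{O(1)}}b^{O(1)}$, and, if the rows of $\mathbf A$ are independent, in time $(Lb)^{O(1)}$.
\end{proposition}

\begin{proof}
In this proof, $C$ denotes various bounds of the form $2^{L^{O(1)}}$. Let $\bs\delta$ be the table after $n$ cycles, $D_n=D(\bs q\|\bs\delta)$, and $\bs v=\log\bs q-\log\bs\delta$. By (\ref{descent}), $D_n\leq D_0\leq|\mathcal I|$, and thus, by (\ref{psi}), $\|\bs v\|_\infty\leq C\sqrt{D_n}$. As $\bs v\in R(\mathbf A)$, Cramer's rule gives $\bs v=\mathbf A'\bs\beta$ with $\|\bs\beta\|_1\leq C\|\bs v\|_\infty$. Hence,
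$$
D_n\leq D(\bs q\|\bs\delta)+D(\bs\delta\|\bs q)=\bs v'(\bs q-\bs\delta)\leq C\sqrt{D_n}\,\|\mathbf A(\bs q-\bs\delta)\|_\infty .
$$
By (\ref{descent}) and (\ref{psi}), every multiplier of cycle $n$ satisfies $|\log\mu|\leq C\sqrt{D_{n-1}-D_n}$. The same bound holds for the $\ell_1$ change of the table at that visit, which equals $q(S)|\log\mu-\psi(\log\mu)|$. Every subset sum was equal to its target at some point of the cycle, so $\|\mathbf A(\bs q-\bs\delta)\|_\infty\leq C\sqrt{D_{n-1}-D_n}$.

It follows that $D_n\leq C(D_{n-1}-D_n)$, and $D_n\leq(1+1/C)^{-n}D_0$. Thus $\bs\delta^{(d)}\to\bs q$, the logarithms of the multipliers are absolutely summable, and $\log\bs\theta^{(d)}$ is within $2^{-b-1}$ of its limit for $d\geq Cb$.

As a map of $\log\bs\theta$, a visit has Lipschitz constant at most $J$ in the maximum norm. Therefore, $d$ visits can be simulated with $O(d\log(2J)+b)$ binary places, in time polynomial in $d$, $b$ and $L$. If the rows are independent, then $\log\bs\theta^*=(\mathbf A\mathbf A')^{-1}\mathbf A\log\bs q$.
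\end{proof}

\section{How can IPF be made to do arithmetic?}\label{arith}

The multipliers do not change if the data and the starting table are multiplied by the same number. It is convenient to work with non-normalized data and to start every cell at a common value $H\geq1$. Division by $H$ will restore the original setting.

Two devices are used. A subset consisting of one cell resets this cell to its observed value. A cell whose fitted value is negligible raises the targets of the subsets that contain it, without noticeably affecting their fitted sums. Cells of the latter kind will be called \emph{hidden}. In this section their fitted values are assumed to be small, and Section \ref{hard} shows how this is achieved.

A polynomial $P$ which is affine in each of its $r$ variables satisfies
\begin{equation}\label{interp}
P(\bs x)=\sum_{\bs v\in\{-1,1\}^r}P(\bs v)\prod_{l=1}^r\frac{1+v_lx_l}{2}.
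\end{equation}
A ratio $f=P/Q$ of two such polynomials, with rational coefficients, is \emph{admissible} if $3|P|<Q$ on $\{-1,1\}^r$. By (\ref{interp}), the same inequality then holds on $[-1,1]^r$.

A \emph{network} is an ordered list of gates, each having some number $r\geq0$ of slots. To every slot there correspond another gate, called its sender, and an admissible function $f$ of the slots of the sender. The gates take turns cyclically. The \emph{intended value} of a slot is $f(\bs x)$, where $\bs x$ is the vector of slot values in the latest turn of the sender. A slot whose sender comes later in the list is a feedback slot, and its intended value in the first cycle is a prescribed rational $x^0$, with $|x^0|<1/3$.

The functions and initial values will come from a fixed finite list, and both the number of slots of a gate and the number of slots it serves will be bounded. Constants, including those implied by $O(\cdot)$, may depend on this list and on these bounds. A network is translated into cells, subsets and data as follows.

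\medskip
\noindent\emph{Cells and subsets.} Slot $l$ of a gate has two subsets, $Y_l^+$ and $Y_l^-$. Each such subset $Y$ has its own \emph{link}, which consists of a subset $Z$ and of cells $a_{\bs v},b_{\bs v}$, $\bs v\in\{-1,1\}^{r'}$, where $r'$ is the number of slots of the sender. These cells have the label $\bs v$ and are owned by the sender. All of them belong to $Z$, and the cells $a_{\bs v}$ also belong to $Y$. In addition, every gate owns one cell $c_{\bs v}$ for each of its labels. A cell with label $\bs v$ belongs, for every $l$, to the subset $Y_l^{v_l}$ of its owner, and it also forms a subset by itself. The subsets $Y$ and $Z$ are called \emph{working subsets}. Each of them contains, further, hidden cells whose data sum to $1$.

\medskip
\noindent\emph{Data.} Consider the link of $Y=Y_l^\pm$ in a gate with $r$ slots, and let $P/Q$ be the function of the slot. Put $V=3(Q\pm P)$, so that $2<V/Q<4$, and $\kappa=3^{l-r}/600$. With $t_Y$ and $t_Z$ denoting the targets of $Y$ and $Z$, set
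\begin{equation}\label{data}
q(a_{\bs v})=\eta\,\frac{t_YQ(\bs v)-\kappa V(\bs v)}{t_Z},\qquad q(a_{\bs v})+q(b_{\bs v})=\eta V(\bs v).
\end{equation}
In a gate with $r$ slots, $q(c_{\bs v})$ is chosen so that the data of all its cells with label $\bs v$ sum to $6^{-r}/100$. The rational constant $\eta>0$ is taken small enough for every $q(c_{\bs v})$ to be positive.

The definition (\ref{data}) refers to the targets, and it has to be checked that it is consistent. One has $t_Z=1+\eta\sum_{\bs v}V(\bs v)\in[1,1.01]$, and $t_Y$ has to satisfy
$$
t_Y=1+3^{-r}/200+\sum_{\bs v}q(a_{\bs v}).
$$
For $t_Y\in[1,1.1]$, (\ref{data}) gives $0<q(a_{\bs v})<\eta V(\bs v)$, so the right hand side is a rational affine map of this interval into its interior. Its fixed point is the required $t_Y$, and all the data are positive and rational.

\medskip
\noindent\emph{Initial values.} In a link of a feedback slot, every $a_{\bs v}$ is split into $\alpha$ cells and every $b_{\bs v}$ into $\beta$ cells, where the positive integers $\alpha,\beta$ satisfy
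\begin{equation}\label{split}
t_Z\,\frac{\alpha}{\alpha+\beta}=\frac{t_Y}{3(1\pm x^0)}-\kappa .
\end{equation}
The parts share the data equally, belong to the same working subsets, and have separate singletons. Only finitely many pairs $\alpha,\beta$ are needed.

\medskip
\noindent\emph{Order.} The turn of a gate begins with the singletons of the cells it owns. Then $Y_1^+,Y_1^-,\dots,Y_r^+,Y_r^-$ are visited, each immediately after the subset $Z$ of its link.

\medskip
If the two subsets of a slot have multipliers $\mu^+$ and $\mu^-$, the \emph{value} of the slot is defined as $x=(\mu^+-\mu^-)/(\mu^++\mu^-)$. The next lemma shows that the hidden cells are the only source of error.

\begin{lemma}\label{network}
There is a constant $h_0>0$ with the following property. Suppose that, up to some visit, the hidden cells of a working subset have fitted sum at most $h_n\leq h_0$ whenever it is visited in cycle $n$. Then, up to that visit, every slot with intended value $\bar x$ in cycle $n$ satisfies
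$$
\mu^\pm=3(1\pm\bar x)+O(h_n),\qquad x=\bar x+O(h_n).
$$
The multipliers of the working subsets lie between $3/2$ and a constant, except that the subsets $Z$ of the feedback slots have multipliers of order $1/H$ in the first cycle.
\end{lemma}

\begin{proof}
The argument is by induction on the visits. Consider a link. Let $\bs x$ be the slot values in the latest turn of its sender, and let $\Lambda$ be the product of $\mu^++\mu^-$ over the $r'$ slots in that turn. The turn began by resetting the cells of the link. Therefore, just before $Z$ is visited, a cell with label $\bs v$ equals its observed value times $\Lambda\prod_l(1+v_lx_l)/2$. By (\ref{interp}) and (\ref{data}), all cells of the link sum to $\eta\Lambda V(\bs x)$, and the cells $a_{\bs v}$ sum to $\eta\Lambda\{t_YQ(\bs x)-\kappa V(\bs x)\}/t_Z$.

By the induction hypothesis, $\Lambda$ is within a factor of $2$ of $6^{r'}$, so the first sum lies between a positive constant and $1/50$. This gives the bounds for the multiplier of $Z$. In the visit to $Z$ the factor $\Lambda$ cancels, and afterwards the cells $a_{\bs v}$ sum to
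\begin{equation}\label{incoming}
\frac{t_YQ(\bs x)}{V(\bs x)}-\kappa+O(h_n)=\frac{t_Y}{3(1\pm\bar x)}-\kappa+O(h_n).
\end{equation}
For a feedback slot in the first cycle, all cells of the link are equal to $H$. The multiplier of $Z$ is then of order $1/H$, and the right hand side of (\ref{incoming}) is obtained from (\ref{split}).

The next subset visited is $Y=Y_l^\pm$. Since their reset, the cells of $Y$ owned by its own gate have been changed only by the slots $1,\dots,l-1$. They sum to
$$
\frac{6^{-r}}{100}\,2^{r-l}\prod_{j<l}(\mu_j^++\mu_j^-)=\kappa+O(h_n).
$$
Together with (\ref{incoming}), this gives $\delta(Y)=t_Y/\{3(1\pm\bar x)\}+O(h_n)$, as required. The error in (\ref{incoming}) does not involve the errors of the sender, and $l$ is bounded, so the implied constants do not grow in the induction.
\end{proof}

An admissible function maps the whole cube into $(-1/3,1/3)$, so not even the identity is admissible. This difficulty is avoided by storing numbers as ratios. A pair $(x,y)\in[-1,1]^2$ is called a \emph{code} of $\xi$ if $y\geq1/25$ and $x/y=\xi$.

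\begin{lemma}\label{poly}
For every polynomial $\phi(\xi_1,\dots,\xi_p)$ with rational coefficients, there are two admissible functions with the following property. If their arguments are, up to a sufficiently small error $h$, repeated copies of codes of $\xi_1,\dots,\xi_p$, and $|\phi(\bs\xi)|\leq2$, then their values form a code of $\phi(\bs\xi)+O(h)$.
\end{lemma}

\begin{proof}
Let $\nu$ bound the degree of $\phi$ in each variable, and define the polynomials $F_0=(y_1\cdots y_p)^\nu$, $F_1=F_0\,\phi(x_1/y_1,\dots,x_p/y_p)$, and
$$
P_1=F_0F_1,\qquad P_2=F_0^2,\qquad Q=4\,(F_0^2+F_1^2+25^{-2p\nu}).
$$
Then $3|P_1|<Q$ and $3|P_2|<Q$ everywhere. At codes with $|\phi(\bs\xi)|\leq2$, one has $P_1/P_2=\phi(\bs\xi)$ and, since $F_0^2\geq25^{-2p\nu}$, also $P_2/Q\geq1/24$.

Replace each variable by $d$ copies, and its $j$-th power by the average of all products of $j$ distinct copies. The new polynomials are affine in each variable, and agree with the old ones when the copies are equal. At a vertex of the cube, they differ by $O(1/d)$ from the old ones evaluated at the means of the copies. Hence, for a large fixed $d$, the new ratios $P_1/Q$ and $P_2/Q$ are admissible. They are Lipschitz on the cube, and the statement follows.
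\end{proof}

Thus, a gate can evaluate a fixed polynomial of the numbers produced by other gates. Fix a language $\mathcal L$ in EXPTIME. By the usual simulation of a tape, it is decided by a machine with a finite control and two binary stacks, which never pops an empty stack. In one step, the machine reads the two top symbols, an empty stack being read as $0$, and pushes or pops at most one symbol on each stack. There are two exceptions: the machine starts with empty stacks and loads the encoded input word $W$ in its first step, and in a halting state it empties the stacks and remains in that state.

Choose $k$, polynomial in the length of $W$, so that the encoded word has at most $k$ symbols and the machine halts within $2^k$ steps. In the sequel, $k$ is assumed to exceed a sufficiently large constant, all constants may depend on the machine, and
$$
N=2^k,\qquad\epsilon=2^{-k^2}.
$$

\begin{lemma}\label{machine}
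A network with $\Theta(k)$ working subsets and $O(1)$ feedback slots, whose last gate has one slot and is not a sender, can be constructed from $W$ in polynomial time so that the following holds. Let $n_1>N$, and let the assumption of Lemma \ref{network} hold with $h_n\leq\epsilon^n$ for $n\leq N$, and with $h_n\leq\epsilon^{1/2}$ for $N<n\leq n_1$. Then the value $x(n)$ of the last slot in cycle $n$ satisfies:
\begin{enumerate}[(i)]
\item if $W\notin\mathcal L$, then $|x(n)|\leq2\epsilon^{1/3}$ for all $n\leq n_1$;
\item if $W\in\mathcal L$, then $x(n)\geq1/26$ for $N<n\leq n_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Represent a stack with symbols $b_1,b_2,\dots$, listed from the top, by $\sum_jb_j16^{1-j}$. This number is within $1/15$ of the top symbol. Pushing $b$ is the map $\xi\mapsto b+\xi/16$, and popping $b$ is its inverse. Represent the control state by bits, all equal to zero in the initial state, the first bit being $1$ exactly in the accepting state. A configuration becomes a vector $\bs\xi$ of fixed length $p$, and the initial configuration is $\bs0$.

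Let $\omega$ represent the encoded word, and let $\bs b\in\{0,1\}^p$ be $\bs\xi$ rounded to the nearest integers. For each $\bs b$, one step of the machine is an affine function of $(\bs\xi,\omega)$. Interpolation in $\bs b$ combines these functions into a polynomial map $\Gamma(\bs b,\bs\xi,\omega)$, which does not depend on $W$.

Rounding is performed by $\rho(\xi)=3\xi^2-2\xi^3$. If $b\in\{0,1\}$ and $|\xi-b|\leq1/8$, then $|\rho(\xi)-b|\leq4|\xi-b|^2$, so $2k$ applications of $\rho$ bring $\xi$ within $2^{-4^k}$ of $b$.

The network consists of the following gates, obtained from Lemma \ref{poly}. First, $p$ identity gates read the configuration from the previous cycle through feedback slots, with the initial code $(0,1/4)$. Each component is then passed through $2k$ gates for $\rho$. A constant gate and at most $k$ pushes produce $\omega$, and $p$ gates evaluate $\Gamma$. The last gate receives the coordinate $x$ of the code of the first component of $\Gamma$.

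Let $\bs\xi(n)$ be the vector produced in cycle $n$. It will be shown by induction that it is within $\epsilon^{1/3}$ of the true configuration after $n$ steps. If this holds for $n-1$, all numbers computed in cycle $n$ lie in $[-2,2]$, and each gate adds an error $O(h_n)$. Since there are $O(k)$ gates, each with a bounded Lipschitz constant,
$$
\bs\xi(n)=\Gamma(\bs b,\bs\xi(n-1),\omega)+\bs e_n,\qquad\|\bs e_n\|_\infty\leq2^{O(k)}h_n+O(2^{-4^k}),
$$
where $\bs b$ is the rounding of the true configuration after $n-1$ steps.

For this $\bs b$, the state bits of $\Gamma$ do not depend on $\bs\xi(n-1)$. The error in a stack is divided by $16$ in a push, multiplied by $16$ in a pop, and otherwise kept or erased. After $n$ steps a stack has height at most $k+n$, so the pops which follow can never outnumber the pushes by more than $k+n$. Therefore, during the first $N$ cycles the total error is at most
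$$
\sum_{n\leq N}16^{k+n}\big\{2^{O(k)}\epsilon^n+O(2^{-4^k})\big\}\leq\epsilon^{1/3}.
$$
For $n>N$ the machine has halted, $\Gamma(\bs b,\cdot,\omega)$ is constant, and the error is $\|\bs e_n\|_\infty\leq\epsilon^{1/3}$. This completes the induction. Finally, $x(n)=y\,\xi_1(n)+O(h_n)$ for some $y\in[1/25,1]$, which gives (i) and (ii).
\end{proof}

\section{The limit of the parameters in relational models}\label{hard}

The network of Lemma \ref{machine} will now be completed to a relational model in which IPF makes the hidden cells small by itself. One subset converges so slowly that its multiplier stays below $1-1/(7N)$ for $N$ cycles. A chain of subsets amplifies this deviation to a constant, and the result is used to shrink the hidden cells many times in each cycle. Put
$$
K=k^3,\qquad m=4k+1,\qquad M_l=6^{m-l}K^2\quad(l=0,\dots,m).
$$

\begin{center}\textbf{Construction:}\end{center}
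\begin{itemize}
\item[] {\tt Step 1}: For $l=1,\dots,m$, introduce cells $i_l,i_l'$, each with data $3M_l$. Introduce cells $w_1,\dots,w_K$, each with data $K$, and a cell $s$ with data $M_0/(N-1)$. Let $O_l=\{i_{l+1},i'_{l+1}\}$ for $0\leq l<m$, and $O_m=\{w_1,\dots,w_K\}$, so that $q(O_l)=M_l$. Form the subsets
$$
U=\{s\}\cup O_0,\qquad T_l=\{i_l\}\cup O_l,\qquad T_l'=\{i_l'\}\cup O_l\qquad(l=1,\dots,m).
$$
\item[] {\tt Step 2}: Add one common cell $z$, with data $1-\epsilon$, to all working subsets. To each subset $S$ which is a working subset, a $T_l$ or a $T_l'$, add a separate cell $z_S$ with data $\epsilon$. Introduce further cells $z_1,\dots,z_{K-1}$ with data $\epsilon$. The cells of this step are the hidden cells.
\item[] {\tt Step 3}: For $j<K$, let $B_j$ consist of $w_j$ and all hidden cells except $z_j$. Let $B_K$ consist of $w_K$ and all hidden cells.
\item[] {\tt Step 4}: Let $S_J=\{c_1,c_{-1}\}$ consist of the two cells owned by the last gate.
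\item[] {\tt Step 5}: Order the subsets as follows: $B_1,\dots,B_K$; the singletons of the cells in $O_0,\dots,O_m$; $U,T_1,T_1',\dots,T_m,T_m'$; the subsets of the network; $S_J$. \qed
\end{itemize}

There are $J=\Theta(k^3)$ subsets. The starting value $H$ will be either the total of the data or $16/7$ times this total. In both cases, $M_0\leq H\leq2^{O(k)}$, and no fitted value ever exceeds $H$. The number of working subsets is denoted by $J_0$.

\begin{lemma}\label{rank}
The first $J-1$ rows of the model matrix form a non-singular square matrix. For every working subset $S$, $0\leq\log\theta^*(S)\leq k^2$.
\end{lemma}

\begin{proof}
Match each singleton with its cell, $U$ with $s$, each $S$ in {\tt Step 2} with $z_S$, and $B_1,\dots,B_K$ with $z_1,\dots,z_{K-1},z$. This shows that the matrix is square.

Suppose a combination of its rows, with coefficients $\lambda(S)$, vanishes, and let $\lambda_0=\sum_j\lambda(B_j)$. The cells $z_S$ give $\lambda(S)=-\lambda_0$ for the subsets in {\tt Step 2}, and then $z$ gives $(1-J_0)\lambda_0=0$. Thus all these coefficients are zero. The cells $z_j$ give $\lambda(B_j)=0$ for $j<K$, and hence also for $j=K$, and $s$ gives $\lambda(U)=0$. The remaining subsets are distinct singletons, so the rows are independent.

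The model is therefore saturated, and the fitted values converge to the data. For the second choice of $H$, this follows from Proposition \ref{upper} after adding a separate cell, with its singleton, that carries the remaining mass. The cells $z_S$ have equal data, so all working subsets have the same limiting parameter $\vartheta$. Comparison of $z$ with one of the $z_S$ gives $\vartheta^{J_0-1}=(1-\epsilon)/\epsilon$.
\end{proof}

Let $\zeta_n$ be the fitted value of $z$ just after the visit to $B_K$ in cycle $n$, and let $n_1$ be the number of initial cycles for which $\zeta_n\leq\epsilon$. The next lemma shows that the hidden cells remain small much longer than the machine runs.

\begin{lemma}\label{hidden}
There is a constant $c>0$ such that:
\begin{enumerate}[(i)]
\item in each cycle $n\leq n_1$, after the visit to $B_K$, the fitted values of the hidden cells sum to at most $2^{O(k)}\zeta_n$;
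\item $\zeta_n\leq e^{-cKn}$ for $n\leq N$;
\item $ck^2N\leq n_1\leq2^{O(k)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The subset $U$ is considered first. Let $\sigma_n=\delta(s)/q(s)$ after $n$ cycles, so that $\sigma_0\geq2$. The cells of $O_0$ are reset before $U$ is visited, and thus the multiplier of $U$ in cycle $n$ is $u_0=N/(N-1+\sigma_{n-1})$. It follows that
\begin{equation}\label{source}
1-1/\sigma_n=(1-1/N)^n(1-1/\sigma_0).
\end{equation}
Hence, $u_0\leq1$ in every cycle. For $n\leq N$, one has $\sigma_{n-1}-1>1/6$, and $u_0\leq1-1/(7N)$.

Let $u_l$ be the product of the multipliers of $T_l$ and $T_l'$ in the same cycle. Before these subsets are visited, $i_l$ and $i_l'$ have the fitted value $3M_lu_{l-1}$, and $\delta(O_l)=M_l$. Without the hidden cells, the two multipliers would be
\begin{equation}\label{stage}
\mu=\frac{4}{3u_{l-1}+1},\qquad\mu'=\frac{4}{3u_{l-1}+\mu},
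\end{equation}
and their product would be $g(u_{l-1})$, where $g(u)=16/(9u^2+3u+4)$. The function $g$ is decreasing, bounded by $4$, and has Lipschitz constant at most $2$ on the logarithmic scale. Also, $g(1)=1$ and $g'(1)^2=(21/16)^2>3/2$. Thus, for some $c_0>0$, $g(g(1-x))\leq1-3x/2$ on $[0,c_0]$. Write $g_l$ for the $l$-th iterate of $g$. Since $(3/2)^{2k}/(7N)\geq c_0$, monotonicity gives
$$
g_m(u_0)\geq1\ \text{ in every cycle},\qquad g_m(u_0)\geq g(1-c_0)>1\ \text{ in cycles } n\leq N.
$$

Suppose that, in cycle $n$, the hidden cells sum to at most $\epsilon^{1/2}$ after the visit to $B_K$. As long as this holds, (\ref{stage}) is valid up to relative errors $O(\epsilon^{1/2})$, the multipliers in it are at most $5$, and
\begin{equation}\label{chain}
|\log u_l-\log g_l(u_0)|\leq\epsilon^{1/3},\qquad l=1,\dots,m.
\end{equation}
The target of $B_j$ lies in $[K,K+2]$, and at the end of the cycle $\delta(w_j)=Ku_m$. Consequently, for a constant $c_1>0$, the multipliers in cycle $n+1$ satisfy
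\begin{equation}\label{driver}
1/5\leq\mu(B_j)\leq1+3/K,\qquad\text{and}\qquad\mu(B_j)\leq e^{-c_1}\ \text{ if } n\leq N.
\end{equation}
The lower bound uses the upper one, by which the hidden cells grow by at most the factor $e^3$ during these visits. In the first cycle, $\delta(w_j)=H$, so $2^{-O(k)}\leq\mu(B_j)\leq(K+2)/H\leq H^{-1/2}$, and $\zeta_1\leq H^{1-K/2}\leq e^{-K}$.

\vspace{1mm}

(i) The proof is by induction on $n$. Let $\Pi$ be the current product of the parameters of the working subsets. Just after the visit to $B_K$,
$$
\frac{\delta(z_S)}{\zeta_n}=\frac{\theta(S)}{\Pi},\qquad\frac{\delta(z_j)}{\zeta_n}=\frac{1}{\theta(B_j)\,\Pi}.
$$
By the induction hypothesis, Lemma \ref{network} and the bounds above apply to the earlier cycles. As there are only $O(1)$ feedback slots, both ratios are at most $2^{O(k)}$ for $n=1,2$. From then on, $\Pi$ grows in each cycle by at least the factor $(3/2)^{J_0}$, while $\theta(S)$ and $1/\theta(B_j)$ grow by at most a constant factor. So the ratios do not increase, and the hidden cells sum to at most $2^{O(k)}\zeta_n$ at this moment.

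In the rest of the cycle, $O(k)$ visits affect them. As long as their sum is at most $\epsilon^{1/2}$, each of these visits has a multiplier bounded by a constant. The sum thus stays below $2^{O(k)}\zeta_n$, which is less than $\epsilon^{1/2}$, until the end of the cycle.

\vspace{1mm}

(ii) By (i) and (\ref{driver}), $\zeta_{n+1}\leq2^{O(k)}e^{-c_1K}\zeta_n$ for $n\leq\min\{N,n_1\}$. As $K=k^3$ and $\zeta_1\leq e^{-K}$, induction gives $n_1>N$ and the stated bound.

\vspace{1mm}

(iii) Similarly, $\zeta_{n+1}\leq2^{O(k)}\zeta_n$ for all $n\leq n_1$. To rise from $e^{-cKN}$ above $\epsilon$ takes at least a constant multiple of $KN/k=k^2N$ cycles, and the lower bound follows after decreasing $c$. On the other hand, every cycle $n\leq n_1$ contains a visit with target at least $1$ and multiplier at least $3/2$. By (\ref{descent}), it lowers the divergence by at least $\psi(\log(3/2))$. The initial divergence is at most $H|\mathcal I|\leq2^{O(k)}$, which gives the upper bound.
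\end{proof}

After cycle $n_1$, the network ceases to work as designed. The later iterations need not be followed in detail, because little divergence is left for them.

\begin{lemma}\label{left}
At the end of cycle $n_1$, $D(\bs q\|\bs\delta)=O(k^2)$.
\end{lemma}

\begin{proof}
Each of the $O(k)$ cells owned by the gates has bounded data and, by Lemma \ref{network}, a fitted value within a constant factor of it. These cells contribute $O(k)$.

By (\ref{source}), (\ref{stage}) and (\ref{chain}), the cell $s$ and the cells of $O_0,\dots,O_m$ satisfy
$$
|\log\delta(i)-\log q(i)|\leq2^{O(k)}(e^{-n_1/N}+\epsilon^{1/3}).
$$
Their data sum to $2^{O(k)}$, and $n_1/N\geq ck^2$, so they contribute $o(1)$.

Since $\zeta_{n_1+1}>\epsilon$, (\ref{driver}) implies $e^{-3}\epsilon\leq\delta(z)\leq1$, and $z$ contributes $O(k^2)$.

Every target is bounded below by a positive constant and every fitted value is at most $H$, so all multipliers are at least $2^{-O(k)}$. There have been $Jn_1\leq2^{O(k)}$ visits. Thus, each remaining hidden cell has $\log\{q(i)/\delta(i)\}\leq2^{O(k)}$, while $q(i)=\epsilon$ and $\delta(i)\leq\epsilon^{1/2}$. These cells contribute $o(1)$.
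\end{proof}

The next theorem states that the parameter of the one redundant subset retains the answer of the machine.

\begin{theorem}\label{main}
For every language $\mathcal L$ in EXPTIME, a word $W$ can be mapped in polynomial time to an instance whose matrix has $J$ rows and rank $J-1$, so that $2^{J^{1/4}}>2J$ and
\begin{align*}
\log\theta^*(J)&\leq-2^{J^{1/4}}&&\text{if } W\in\mathcal L,\\
|\log\theta^*(J)|&\leq J&&\text{if } W\notin\mathcal L.
\end{align*}
The model may be chosen to be saturated, or to have no overall effect. In both cases, approximating $\log\bs\theta^*$ within an additive error of $1$, for instances of rank $J-1$, is EXPTIME-complete.
\end{theorem}

\begin{proof}
Use the construction above and divide all data by $H$. If $H$ is the total of the data, Lemma \ref{rank} shows that the result is an instance with a saturated model and rank $J-1$. If $H$ is $16/7$ times the total, add three cells with probabilities $1/4$, $1/4$, $1/16$, and, before $S_J$, two subsets, each containing the third cell and one of the first two. This is the independence model of \cite{AS} for two features. The data sum to $1$ and fit the model, the overall effect is absent, and the multipliers of the other subsets are not affected. The data have $O(k^2)$ binary digits each, and the construction takes polynomial time.

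Let $\Delta_n^+$ and $\Delta_n^-$ be the logarithms of the multipliers of the subsets $Y^+$ and $Y^-$ of the last gate in cycle $n$. The cells $c_1$ and $c_{-1}$ have equal data and are reset at the start of the turn of this gate. Therefore, in every cycle, including those after $n_1$, the multiplier of $S_J$ is exactly $2/(e^{\Delta_n^+}+e^{\Delta_n^-})$. Summing the logarithms,
\begin{equation}\label{record}
\log\theta^*(J)=-\frac12\log\{\theta^*(Y^+)\theta^*(Y^-)\}-\sum_{n=1}^\infty\log\cosh\frac{\Delta_n^+-\Delta_n^-}{2}.
\end{equation}
By Lemma \ref{rank}, the first term is $O(k^2)$.

The function $\log\cosh$ is even and convex, and $\log\cosh x\leq2\psi(x)$. The latter holds for $x<0$ because $\psi(x)\geq x^2/2$, and for $x\geq0$ because $\tanh x\leq2(1-e^{-x})$. Hence, the $n$-th term of the series is at most $\psi(\Delta_n^+)+\psi(\Delta_n^-)$. Before the division by $H$, the targets of $Y^\pm$ are at least $1$. By (\ref{descent}) and Lemma \ref{left}, the terms with $n>n_1$ sum to $O(k^2)$.

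The $n$-th term also equals $-\frac12\log\{1-x(n)^2\}$, where $x(n)$ is the value of the last slot. By Lemma \ref{hidden}, the assumptions of Lemma \ref{machine} hold. If $W\notin\mathcal L$, the terms with $n\leq n_1$ sum to $O(n_1\epsilon^{2/3})=o(1)$, and $|\log\theta^*(J)|=O(k^2)\leq J$. If $W\in\mathcal L$, each term with $N<n\leq n_1$ is at least $1/(2\cdot26^2)$. As $n_1\geq ck^2N$, (\ref{record}) gives $\log\theta^*(J)\leq-2^k\leq-2^{J^{1/4}}$.

An approximation within $1$ distinguishes the two cases, and the upper bound is given in Proposition \ref{upper}.
\end{proof}

\begin{corollary}\label{uncond}
There is a constant $a>0$ such that no deterministic algorithm approximates $\log\bs\theta^*$ within an additive error of $1$, for all instances of rank $J-1$, in time $O(2^{L^a})$.
\end{corollary}

\begin{proof}
By the time hierarchy theorem \citep{HS}, some language in EXPTIME cannot be decided in time $O(2^n)$. Theorem \ref{main} maps its words of length $n$ to instances with $L=O(n^b)$, for some $b$. An algorithm as in the statement, with $a<1/b$, would decide the language in time $O(2^n)$.
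\end{proof}

The theorem also limits numerical versions of the procedure. Unless $\mathrm{PSPACE}=\mathrm{EXPTIME}$, no implementation which stores polynomially many digits approximates $\log\bs\theta^*$ within $1$ on all instances, however many iterations it is allowed.

The parameter in Theorem \ref{main} is not identifiable, and by Proposition \ref{upper} some dependence among the rows is necessary for hardness of the limit. The last statement shows that the intermediate fitted values are hard to compute even without such a dependence.

\begin{theorem}\label{iterates}
Given an instance whose matrix has independent rows, a cell $i$, and an integer $d$ written in binary, approximating $\log\delta^{(d)}(i)$ within an additive error of $1/100$ is EXPTIME-complete. This holds both for saturated models and for models without the overall effect.
\end{theorem}

\begin{proof}
The simulation in the proof of Proposition \ref{upper} takes exponential time. For the lower bound, delete $S_J$ from the instances of Theorem \ref{main}. The remaining rows are independent and generate the same model. The cells of $S_J$ are reset before they are used again, so the multipliers of all subsets other than their two singletons are unchanged. At the end of cycle $N+1$, Lemmas \ref{network} and \ref{machine} show that $\delta(c_1)/q(c_1)$ is $3+o(1)$ if $W\notin\mathcal L$, and at least $3\cdot27/26-o(1)$ if $W\in\mathcal L$. Since $\log(27/26)>0.03$, the approximation decides between the two cases.
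\end{proof}

These results concern the path of IPF and the parameter vector it selects. The MLE of each instance is simply $\bs q$, and the difficulty is not caused by the curvature of the model. Exponentially small probabilities are essential to the construction: by (\ref{descent}), at most $3|\mathcal I|/\min_iq(i)$ visits can have $|\log\mu|\geq1$. No claim is made about samples of polynomial size, or about conventional log-linear models on complete tables.

\end{document}
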